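\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RANK}{\texttt{RANK}}
\newcommand{\CARMA}{\texttt{CARMA}}
\newcommand{\NOM}{\texttt{NOM}}
\newcommand{\Ea}{\mathcal{E}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\cn}{\bar c^{\,\mathrm n}}
\DeclareMathOperator{\supp}{supp}

\title{RANK: A sharp Pareto guarantee for karma-based bottleneck management
with heterogeneous desired arrival times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much of the cost of the morning commute can be removed for every commuter at once, without money, when commuters want to arrive at different times. We use Vickrey's single-bottleneck model with piecewise linear schedule penalties and common penalty ratios. The distribution of desired arrival times is arbitrary up to a non-degeneracy condition, and each commuter's Value of Time (VOT) follows a finite Markov chain. We construct a truthful scheme, named \RANK, in which non-tradable credits of different grades buy reservations on a lane with a share $\theta$ of the capacity. In every stationary equilibrium and for all discount factors, no trip costs more than without intervention, and every commuter saves at least a fraction $\theta/2$ of her long-term cost. Managing the whole road therefore at least halves the cost of each commuter. No scheme can guarantee more for $\theta=1$, nor for $\theta<1$ if no trip is to cost more than a slow-lane trip. In contrast, we give a population of patient commuters for which every equilibrium of the karma auction \CARMA\ of Elokda et al., in continuous time and with divisible karma, multiplies the cost of a small group by at least $5/2$. Finally, if the desired arrival time is common, VOT is constant and the schedule penalties carry a personal factor in $[1,H]$, the largest saving that envy-free allocations without money can guarantee to all is exactly $1/(1+H^2)$.
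\end{abstract}

\section{Introduction}

A rush-hour queue rations the good arrival times by wasting the time of those who get them. In Vickrey's model~\cite{vickrey} with identical commuters, this waste is half of the total cost, and a time-varying toll removes it. Once commuters differ, the gain is unevenly shared and some can lose~\cite{adl94,vdbv}. A long line of work has therefore looked for policies that benefit everybody, preferably without charging anyone.

Elokda et al.~\cite{carma} proposed \CARMA, in which commuters bid non-tradable karma for a fast lane and their Value of Time (VOT) changes from day to day. They proved that all commuters gain strictly if they share one desired arrival time. Their theorem does not quantify the gain. For unequal desired arrival times they report favorable simulations, and the extension of the guarantee to heterogeneous arrival times and penalties heads their list of open problems.

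The restriction matters. With one desired arrival time, there is always a queue-free slot at the start of the rush hour which costs exactly as much as a trip without intervention, so nobody can lose. With many desired times, the queue may have many peaks, and a commuter between two peaks or at the edge of the rush hour may pay almost nothing. A policy that moves the queue even slightly can hurt her. Random priority, for example, is known to lose its Pareto property when commuters are heterogeneous~\cite{lamotte}.

We show that heterogeneous desired arrival times do not reduce the saving that can be guaranteed to each individual. In our scheme, \RANK, a credit buys a rank $r\in[0,1]$ in a booking order. Each booking consists of a slot and a \emph{hold}, that is, a prescribed wait at the entrance of the fast lane. The holds are chosen so that nobody gains by misreporting her desired time, and so that rank $r$ pays at most $r$ times her own cost without intervention.

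Our contributions are as follows. All concern a continuum of commuters at one bottleneck, in continuous time, with piecewise linear schedule penalties. The first four keep the common penalty ratios of~\cite{carma}.
\begin{itemize}
\item We construct the booking rule explicitly for every compactly supported distribution of desired arrival times (Theorem~\ref{thm:booking}).
\item Under a non-degeneracy condition that every population with finitely many desired times satisfies, we prove that each commuter saves at least a fraction $\theta/2$ of her cost, where $\theta$ is the fast lane's share of capacity. This holds in every Stationary Nash Equilibrium (SNE), for all discount factors, and for any correlation between desired times and VOT processes. Nobody loses on any day (Theorem~\ref{thm:main}).
\item With many grades, many credits and patient commuters, the guarantee approaches the relative saving in travel cost that optimal fast-lane tolling gives a homogeneous population with the commuter's own VOT process (Theorem~\ref{thm:urgency}). These constants are best possible for $\theta=1$. For $\theta<1$ they are best possible if no trip is to cost more than a slow-lane trip (Proposition~\ref{prop:sharp}).
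\item We show that the guarantee of \CARMA\ does not extend. In continuous time, with divisible karma and patient commuters, a small group added to the double-peak demand of~\cite{carma} pays at least $5/2$ times its original cost in every SNE (Theorem~\ref{thm:carma}).
\item For a common desired time, constant VOT and schedule penalties scaled by personal factors in $[1,H]$, we show that the best saving that envy-free allocations without money can guarantee is $1/(1+H^2)$ (Theorem~\ref{thm:penalty}). Some restriction on the penalties is thus needed for any uniform guarantee of this kind.
\end{itemize}
\RANK\ asks more of the operator than \CARMA\ does. The operator must know the penalty ratios, collect reported arrival times and enforce the holds. It needs no information on VOT processes, incomes or discount factors.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:scheme} presents \RANK, and Section~\ref{sec:fair} states its guarantees. Sections~\ref{sec:carma} and~\ref{sec:penalty} treat \CARMA\ and heterogeneous penalties, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

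\section{Related work}\label{sec:related}

Existence and uniqueness of the bottleneck equilibrium with distributed desired arrival times go back to Smith~\cite{smith} and Daganzo~\cite{daganzo85}; heterogeneous penalties are treated in~\cite{newell,adl88}. We use the known description of the queue as the dual solution of a transportation problem~\cite{iryo,akamatsu}.

Several schemes obtain Pareto improvements with money. Daganzo and Garcia~\cite{dg} combine a toll with rotating exemptions, and Hall~\cite{hall} prices part of the lanes of a road whose throughput falls under queuing. Reservation systems are studied in~\cite{liu}. Sakai and Kawase~\cite{sakai} assign slots from coarse reports of desired times and use a toll to obtain approximate truthfulness.

Among schemes without money, Fosgerau~\cite{fosgerau} shows that priority for some travelers can act like a coarse toll. Lamotte, de Palma and Geroliminis~\cite{lamotte} add heterogeneity in flexibility and in desired arrival time, and find that random priority then generally leaves the non-prioritized users worse off. \CARMA~\cite{carma} builds on the karma economy of~\cite{karma}, and later work links karma equilibria to Nash welfare~\cite{vision}. That link, which goes back to Eisenberg and Gale~\cite{eg} for static markets, guides our counterexample. We know of no earlier truthful scheme without money that guarantees each commuter a fixed fraction of her cost for general desired arrival times.

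Our construction borrows three further ideas. Serial booking of slots in one time direction is a standard assignment rule~\cite{bogomolnaia}. Fixing the frequency with which each agent may use each message is the linking principle of Jackson and Sonnenschein~\cite{js}. The comparison of lotteries with wasteful waiting is the subject of~\cite{hr,condorelli}, and Section~\ref{sec:penalty} uses their tools, namely Myerson's envelope formula and ironing~\cite{myerson}. The main new ingredient is the system of holds, which joins the one-directional bookings into a single truthful rule.

\section{RANK: bottleneck management with graded karma}\label{sec:scheme}

We first describe the commuters and the benchmark. We then present the daily operation of \RANK, its booking rule and its equilibria.

\subsection{Notation and commuters}

The bottleneck has capacity $1$, so masses of commuters are measured in minutes of capacity. The fast lane has capacity $\theta\in(0,1]$ and the slow lane has capacity $1-\theta$.

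A commuter has a fixed desired arrival time $x\in\R$ and a type $\tau$ in a finite set $\Gamma$. The type specifies a discount factor $\delta_\tau\in(0,1)$ and a finite irreducible Markov chain for her daily VOT $u>0$, with stationary mean $\bar u_\tau$. The population is any finite measure on $\R\times\Gamma$ whose $x$-marginal $\mu$ has compact support. As in~\cite{carma}, randomness is independent across commuters and aggregate flows equal their expectations.

\begin{assumption}[Common penalty ratios]\label{as:ratios}
There are $0<\beta<\alpha$ and $\gamma>0$ such that arriving at $t$ after waiting for a time $w/\alpha$ costs $u\,[c(x,t)+w]$, where
\[
c(x,t)=\beta(x-t)^+ +\gamma(t-x)^+ .
\]
\end{assumption}

We call $c(x,t)+w$ the \emph{cost of the trip} and express all waits in cost units. Put $\kappa=\beta\gamma/(\beta+\gamma)$, so that $\{t:c(x,t)\le y\}$ has length $y/\kappa$. A compactly supported function $\varphi:\R\to[0,\infty)$ is \emph{admissible} if
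\begin{equation}\label{eq:adm}
\varphi(x)\le c(x,t)+\varphi(t)\quad\text{for all }x,t,
\end{equation}
or equivalently if it is Lipschitz with slope in $[-\gamma,\beta]$.

\subsection{The benchmark without intervention}

\begin{definition}[Queue equilibrium]\label{def:queue}
A queue equilibrium for a finite, compactly supported demand $m$ and a capacity $\sigma>0$ consists of a continuous \emph{queue profile} $w\ge0$ and a measure $\Lambda$ on pairs $(x,t)$ such that:
(i)~the $x$-marginal of $\Lambda$ is $m$;
(ii)~the $t$-marginal has a density $\rho\le\sigma$, with $\rho=\sigma$ almost everywhere on $\{w>0\}$;
(iii)~for $\Lambda$-almost all $(x,t)$, the time $t$ minimizes $c(x,\cdot)+w$.
\end{definition}

By Lemma~\ref{lem:queue} in Appendix~\ref{app:prelim}, an equilibrium exists, its profile is admissible, and a commuter with desired time $x$ pays exactly $w(x)$. From now on $(w,\Lambda)$ denotes an equilibrium for $\mu$ and capacity $1$. This is the benchmark \NOM. The next assumption makes $w$ unique.

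\begin{assumption}[Non-degeneracy]\label{as:nondeg}
The density of the absolutely continuous part of $\mu$ equals the capacity $1$ only on a Lebesgue null set.
\end{assumption}

\subsection{Practical implementation of RANK}

Fix integers $n\ge1$ and $K\ge0$. Credits come in grades $0,1,\dots,n$. A fresh credit has grade $0$ with probability $p_0=1-\theta$, and each grade $j\ge1$ with probability $p_j=\theta/n$. Every commuter registers a desired arrival time once and holds $K$ credits overnight. A day proceeds as follows.
\begin{enumerate}
\item She learns her VOT, receives a fresh credit, and spends one of her $K+1$ credits.
\item If she spends grade $0$, she takes the slow lane at a time of her choice.
\item If she spends grade $j\ge1$, she draws a rank $r$ uniformly from $((j-1)/n,j/n)$. She is offered the fast-lane slot $T_r(x)$ with hold $h_r(T_r(x))$, where $x$ is her registered time. She may accept or take the slow lane. The credit is spent in either case.
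\end{enumerate}
Holds are served before entry, so the lane itself flows freely. For $\theta=1$ there is no slow lane and no grade $0$, and all offers are accepted. For $n=1$, a credit of grade $1$ is simply one unit of karma that buys one fast-lane trip.

\subsection{The booking rule}\label{sec:booking}

The operator computes $(w,\Lambda)$ from the registered times. Let $\Ea$ be the union of the open intervals from $t$ to $x$ over all $(x,t)\in\supp\Lambda$ with $t<x$. Define $\La$ likewise from the pairs with $t>x$. The profile $w$ has slope $\beta$ on $\Ea$ and slope $-\gamma$ on $\La$, so these open sets are disjoint. We call their components \emph{early runs} and \emph{late runs}. For a run $J$, let $\mu_J$ be the distribution of the desired times of those who arrive during $J$ under \NOM.

For an early run $J=(a,b)$, put $F(y)=\mu_J((a,y])$. For $t,x\in[a,b]$ define
\begin{align}
R_r(t)&=\min_{t\le y\le b}\,[\,y-a-rF(y)\,],\label{eq:R}\\
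T_r(x)&=\min\{t\in[a,x]:R_r(t)=R_r(x)\},\label{eq:T}\\
h_r(t)&=r\,w(a)+\beta\,[\,t-a-R_r(t)\,].\label{eq:h}
\end{align}
These formulas describe commuters who book in order of rank, each taking the latest free slot no later than her desired time. The quantity $R_r(t)$ is the number of minutes in $(a,t]$ still free when rank $r$ books. Late runs are treated by reversing time and replacing $\beta$ by $\gamma$. Outside the runs, $h_r=rw$.

A time $x$ inside a run is booked in that run. An atom $x$ of $\mu$ outside the runs is booked in an adjacent run $J$ with probability $\mu_J(\{x\})/\mu(\{x\})$. For every other $x$, set $T_r(x)=x$.

\begin{theorem}[Rank $r$ pays at most the fraction $r$]\label{thm:booking}
Under Assumption~\ref{as:ratios}, the booking rule is well defined and has the following properties.
\begin{enumerate}
\item[(a)] For each $r\in[0,1]$, the function $h_r$ is admissible and $h_r\le rw$.
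\item[(b)] For all $r$, $x$ and $t$,
\[
c(x,T_r(x))+h_r(T_r(x))=h_r(x)\le c(x,t)+h_r(t).
\]
\item[(c)] If $x$ is distributed according to $\mu$ and $r$ is independent and uniform on $[0,1]$, then the slots $T_r(x)$ have the \NOM\ arrival density $\rho\le1$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:booking}.\end{proof}

The idea is as follows. Nobody leaves her own run, so the rush hour cannot move. Across a fully booked stretch the hold rises as fast as the old queue did, which removes the incentive to book on the far side of that stretch. Elsewhere it rises only in proportion to the capacity already booked. The ranks below $r$ occupy at most a fraction $r$ of any initial part of a run, and exactly that fraction of the whole run. The first fact gives $h_r\le rw$. The second makes the holds of neighboring runs agree where they meet.

\subsection{Truthfulness and existence of equilibrium}

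Let $W$ be the queue profile of the slow lane, with $W\equiv\infty$ if $\theta=1$. A single commuter affects neither $W$ nor the booking rule.

\begin{proposition}[Truthful registration]\label{prop:truth}
Under Assumption~\ref{as:ratios}, fix the booking rule computed from any registrations, the slow-lane equilibrium profile $W$, and a commuter's rule for spending credits. Registering her true $x$ minimizes the cost of her trip on every day and for every rank. If $W(x)>0$, any other registration strictly increases her expected discounted cost.
\end{proposition}
\begin{proof}See Appendix~\ref{app:truth}.\end{proof}

We therefore take registrations to be truthful. This is a tie-breaking convention only for commuters with $W(x)=0$, who travel at no cost whatever they register. With finitely many desired times there are none, because a positive mass of slow-lane users cannot arrive at one instant.

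A commuter's state consists of her VOT and her credits. Following~\cite{carma}, we study stationary play.

\begin{definition}[SNE]
An SNE consists of a profile $W$ and, measurably in $(x,\tau)$, a stationary policy and a state distribution. The policy minimizes the expected discounted cost from every state, and the distribution is invariant under it. If $\theta<1$, the resulting slow-lane trips form a queue equilibrium with capacity $1-\theta$ and profile $W$.
\end{definition}

\begin{proposition}[Existence]\label{prop:exist}
Under Assumption~\ref{as:ratios}, \RANK\ has an SNE for all $\theta$, $n$ and $K$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\section{Fairness and efficiency properties of RANK}\label{sec:fair}

Let $\cn(x,\tau)$ be the stationary mean of $u$ times the trip cost, divided by $\bar u_\tau$. This is the normalized long-term average travel cost of~\cite{carma}. It does not depend on the scale of the VOT, and under \NOM\ it equals $w(x)$.

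\subsection{Every commuter saves a fixed fraction of her cost}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:ratios} and~\ref{as:nondeg}, for all $\theta$, $n$, $K$ and all discount factors, every SNE of \RANK\ has the following properties.
\begin{enumerate}
\item[(a)] The bookings respect the capacity of the fast lane. If $\theta<1$, then $W=w$.
\item[(b)] No trip of a commuter with desired time $x$ costs more than $w(x)$.
\item[(c)] For all $x$ and $\tau$,
\[
\cn(x,\tau)\le\Bigl(1-\frac\theta2\Bigr)\,w(x).
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

In particular, everyone with a positive cost under \NOM\ gains strictly. The proof rests on a conservation law: in a stationary state, each commuter spends each grade as often as she receives it. The holders of any rank are thus a representative sample of the population, however VOT processes and desired times are correlated. This is what Theorem~\ref{thm:booking}(c) requires.

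\subsection{Dynamic VOT increases the guaranteed saving}

Let $u_\tau^\downarrow$ be the nonincreasing function on $(0,1)$ that has the stationary VOT distribution of type $\tau$, and put
\[
G_\tau=\frac1{\bar u_\tau}\int_0^1u_\tau^\downarrow(z)\,\min\{z/\theta,1\}\,dz .
\]
If all commuters had type $\tau$ and one desired time, the optimal fast-lane toll would give the best slots to the most urgent and multiply the travel cost, tolls excluded, by $G_\tau$. We have $G_\tau\le1-\theta/2$, with equality for constant VOT. In the main example of~\cite{carma}, $\theta=1/5$ and $u$ equals $6$ with probability $1/5$ and $1$ otherwise. Then $G_\tau=0.7$, in line with the saving of $30\%$ computed there.

\begin{theorem}\label{thm:urgency}
Under Assumptions~\ref{as:ratios} and~\ref{as:nondeg}, every SNE of \RANK\ satisfies
\[
\cn(x,\tau)\le\Bigl(G_\tau+\frac1{2n}+C\sqrt{\frac1{K+1}+1-\delta_\tau}\,\Bigr)\,w(x),
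\]
where $C$ depends only on $n$ and on the VOT chain of type $\tau$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:urgency}.\end{proof}

\subsection{The guarantees are sharp}

\begin{proposition}\label{prop:sharp}
Under Assumption~\ref{as:ratios}, let all commuters have the same $x$ and $\tau$. Consider any assignment of lanes, slots and waits that respects the lane capacities, with VOT in its stationary distribution. If $\theta<1$, suppose also that no trip costs more than any slow-lane trip. Then the normalized average travel cost is at least $G_\tau w(x)$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

The condition for $\theta<1$ holds whenever a commuter can switch to the best slow-lane trip without losing anything else. It excludes schemes that reward particular slow-lane times, such as \CARMA$+$ in~\cite{carma}. For $\theta=1$ there is no condition, so the factor $1/2$ cannot be improved by any scheme.

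\section{RANK is Pareto improving but CARMA need not be}\label{sec:carma}

We use the double-peak demand and the penalty ratios of~\cite{carma}. After rescaling costs, $\alpha=1.6$, $\beta=1$ and $\gamma=4$. Two groups of mass $75$ have desired times $x_1=60$ and $x_2=120$. Under \NOM, the queue lasts from $-7.5$ to $142.5$, with $w(60)=67.5$, $w(67.5)=37.5$ and $w(120)=90$. Table~\ref{tab:offers} lists the offers of \RANK.

\begin{table}[ht]
\centering
\caption{Offers of \RANK\ to rank $r$ in the double-peak example.}\label{tab:offers}
\begin{tabular}{|c|c|c|c|c|}
\hline
Desired time & Probability & Slot & Hold & Trip cost\\
\hline
$60$ & $0.9$ & $60-67.5r$ & $0$ & $67.5r$\\
$60$ & $0.1$ & $60+7.5r$ & $37.5r$ & $67.5r$\\
$120$ & $0.7$ & $120-52.5r$ & $37.5r$ & $90r$\\
$120$ & $0.3$ & $120+22.5r$ & $0$ & $90r$\\
\hline
\end{tabular}
\end{table}

\begin{remark}[Plain booking by lottery]
Let $\theta=1$ and let each rank take its best free slot, with no holds. The bookings of the two groups meet at time $72$ when $r=0.8$, and end up covering $[-3,147]$. A commuter with desired time $145$, who pays nothing under \NOM, is then harmed.
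\end{remark}

We now state \CARMA\ in the same continuous-time model. Karma is divisible, with a finite positive mean. Each day a commuter may bid at most her balance for one fast-lane slot. There is a measurable threshold $b^*(t)\ge0$. Higher bids win, lower bids lose, and the lane is full wherever $b^*>0$. Winners pay their bids, and the revenue is returned in equal shares $\bar p$. The auction takes place before departure, so those without a slot choose their slow-lane time freely. An SNE consists of optimal policies, invariant karma distributions, thresholds that respect the fast-lane capacity, and a queue equilibrium on the slow lane.

\begin{theorem}\label{thm:carma}
Let $\theta=1/5$, as in~\cite{carma}, and add to the population above a third group of mass $\varepsilon$ with desired time $x_3=142.6$. Let all commuters have constant VOT and discount factor $\delta$. There are $\varepsilon_0>0$ and $\delta_0<1$ such that, for $0<\varepsilon<\varepsilon_0$ and $\delta_0<\delta<1$, the third group's average cost in every SNE of this version of \CARMA\ is at least $5/2$ times its cost under \NOM.
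\end{theorem}
\begin{proof}See Appendix~\ref{app:carma}.\end{proof}

With equal karma incomes, the first group buys more than half of the fast lane. The slow lane then carries more of the second group, and its queue ends later. The third group, which used to have the whole road to itself, must now squeeze into a fifth of it or join that queue. Its loss is small in absolute terms, but it shows that no SNE is a Pareto improvement. We do not address the existence of an SNE in this version of \CARMA. On the same population and lane, \RANK\ saves everybody at least $10\%$.

\section{Beyond common penalty ratios}\label{sec:penalty}

We now drop Assumption~\ref{as:ratios}. A mass $N$ of commuters has a common desired time and constant VOT. Commuter $q\in(0,1]$ has penalties $(\alpha,\lambda(q)\beta,\lambda(q)\gamma)$, where $\lambda:(0,1]\to[1,H]$ is nondecreasing and left-continuous, and $H\beta<\alpha$. Choose cost units with $\kappa N=1$. Under \NOM, commuter $q$ takes a slot with $c=1-q$ and waits $\int_0^q\lambda$; see~\cite{newell,adl88}. Her cost is $f(\lambda(q))$, where
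\[
f(l)=\int_0^1\min\{l,\lambda(q)\}\,dq .
\]

An \emph{allocation} gives each commuter a lottery over slots and waits, subject to the capacity of the whole road. Let $z(q)$ be the expected value of $c$ and $\psi(q)\ge0$ the expected wait of commuter $q$. The allocation is \emph{envy-free} if
\[
\lambda(q)z(q)+\psi(q)\le\lambda(q)z(q')+\psi(q')\quad\text{for all }q,q' .
\]
In any anonymous scheme without money whose users share an initial endowment and a discount factor, the discounted averages of an equilibrium satisfy this condition, since one commuter can imitate another.

\begin{theorem}\label{thm:penalty}
In this setting, for every $\lambda$ there is an envy-free allocation in which each commuter pays at most $H^2/(1+H^2)$ times her cost under \NOM. For $\lambda(q)=\max\{1,Hq\}$, no envy-free allocation achieves a smaller factor for almost all commuters.
\end{theorem}
\begin{proof}See Appendix~\ref{app:penalty}.\end{proof}

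\section{Conclusions}\label{sec:conclusion}

Under common penalty ratios and non-degenerate demand, the relative saving that fast-lane tolling achieves for identical commuters with constant VOT can be guaranteed without money to each member of a heterogeneous population. Slot-by-slot karma auctions, in the version studied here, do not provide such a guarantee, because they can move the queue. \RANK\ keeps the queue in place and scales each commuter's cost by her rank.

Several questions remain open. When desired times and penalties both vary, Theorem~\ref{thm:penalty} bounds the guaranteed saving by $1/(1+H^2)$, but we do not know which saving is attainable. For $K>0$ we have treated only stationary states, and not the transition to them. We also make no claim that \RANK\ is Pareto efficient for each population, and it would be useful to know how far the holds can be reduced.

\appendix

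\section{Bottleneck model preliminaries}\label{app:prelim}

The following facts are standard in substance~\cite{smith,daganzo85,iryo,akamatsu}. We prove them in the generality needed here. For a demand $m$ and capacity $\sigma$, put
\[
D_m(\varphi)=\int\varphi\,dm-\sigma\int\varphi\,dt .
\]

\begin{lemma}\label{lem:queue}
\begin{enumerate}
\item[(a)] A queue equilibrium $(w,\Lambda)$ exists.
\item[(b)] In each one, $w$ is admissible and $w(x)=c(x,t)+w(t)$ on $\supp\Lambda$.
\item[(c)] The profile $w$ maximizes $D_m$ over admissible functions.
\item[(d)] The maximizer is unique if the density $m'$ of the absolutely continuous part of $m$ equals $\sigma$ only on a null set.
\end{enumerate}
\end{lemma}

\begin{proof}
We start with an observation. Under (i)--(iii) of Definition~\ref{def:queue}, the set $\{w>0\}$ has length at most $m(\R)/\sigma$. Hence $w$ has a zero within that distance on each side of the convex hull of $\supp m$. Nobody travels beyond these zeros, so $w$ vanishes beyond them.

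(a) Take a compact interval $I$ extending more than $m(\R)/\sigma$ beyond $\supp m$ on both sides. Add a dummy origin with mass $\sigma|I|-m(\R)$ and zero cost, and transport the total onto $\sigma\,dt$ on $I$. Kantorovich duality for a continuous cost on compact spaces~\cite[Theorem~5.10]{villani} gives a plan and a continuous $w$ on $I$ such that each origin is sent to minimizers of its cost plus $w$. Normalize $\min w=0$. The dummy uses only $\{w=0\}$, so (i)--(iii) hold on $I$. The observation applies there, and we extend $w$ by zero.

(b) Suppose $w(x)>c(x,t)+w(t)$. The same then holds for all $x'$ near $x$, so these slots have $w>0$ and are used. Since $c(y,t)\le c(y,x')+c(x',t)$, every commuter $y$ strictly prefers $t$ to $x'$, a contradiction. This proves~\eqref{eq:adm}. Hence the minimum in (iii) is $w(x)$, and the equality extends to $\supp\Lambda$ by continuity.

(c) For admissible $\varphi$,
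\[
D_m(\varphi)\le\int\varphi\,dm-\int\varphi\rho\,dt=\int[\varphi(x)-\varphi(t)]\,d\Lambda\le\int c\,d\Lambda,
\]
with equalities for $\varphi=w$.

(d) A maximizer $\varphi$ attains both equalities. Define $\Ea$ and $\La$ from $\Lambda$ as in Section~\ref{sec:booking}. The second equality forces $\varphi'=\beta$ on $\Ea$ and $\varphi'=-\gamma$ on $\La$. Consider
\[
\Phi(y)=m((-\infty,y])-\int_{-\infty}^y\rho\,dt=\Lambda(x\le y<t)-\Lambda(t\le y<x).
\]
It vanishes outside $\Ea\cup\La$, except at atoms of $m$. The derivative of a function of bounded variation is zero almost everywhere on its zero set. Thus $\rho=m'\ne\sigma$ almost everywhere outside $\Ea\cup\La$. The first equality gives $\varphi=0$, and so $\varphi'=0$, almost everywhere there. Hence $\varphi'$ is determined, and so is $\varphi$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:booking}}\label{app:booking}

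\emph{Step 1: decomposition into runs.} By Lemma~\ref{lem:queue}(b), $w'=\beta$ on $\Ea$ and $w'=-\gamma$ on $\La$. Since $w\ge0$, it follows that $w>0$ on these open sets, and so $\rho=1$ there. No endpoint of a run lies in a run.

Let $J=(a,b)$ be an early run, and let $(x,t)\in\supp\Lambda$ with $t\in J$. If $x<t$, then $\La$ would meet $J$. Hence $t\le x$, and $x\le b$ by the definition of $\Ea$. So $\mu_J$ is carried by $(a,b]$, and
\begin{equation}\label{eq:F}
F(y)\le y-a\quad(a\le y\le b),\qquad F(b)=b-a .
\end{equation}
Late runs are symmetric. If $(x,t)\in\supp\Lambda$, $t\ne x$ and $t$ is in no run, then $t$ is one of the countably many endpoints of runs. Such pairs have $\Lambda$-measure zero. Therefore
\[
\mu=\mu_0+\sum_J\mu_J,
\]
where $\mu_0$ is $\rho\,dt$ restricted to the complement of the runs. Inside a run $J$ we have $\mu=\mu_J$. Outside the runs, $\mu$ consists of $\mu_0$ and the endpoint atoms of the $\mu_J$. Thus the booking probabilities sum to one, run $J$ receives exactly $\mu_J$, and $\mu_0$ is booked on time.

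\emph{Step 2: one run.} Fix an early run and put $g_r(y)=y-a-rF(y)$. This function is lower semicontinuous, so the minimum in~\eqref{eq:R} is attained on a closed set. Clearly $R_r$ is nondecreasing. It is also $1$-Lipschitz. Indeed, let $t<t'$ and let $y$ attain $R_r(t)$. If $y\ge t'$, then $R_r(t')=R_r(t)$. Otherwise
\[
R_r(t')\le g_r(t')\le g_r(y)+t'-y\le R_r(t)+t'-t .
\]
By~\eqref{eq:F}, $R_r(t)\ge(1-r)(t-a)$, with equality at $t=a$ and at $t=b$. Hence on $[a,b]$ the function $h_r$ has slope in $[0,\beta]$ and
\[
0\le h_r(t)\le rw(a)+r\beta(t-a)=rw(t),
\]
with $h_r=rw$ at both endpoints. On $[T_r(x),x]$ the function $R_r$ is constant, so $h_r$ has slope $\beta$ there. This gives the equality in~(b). Late runs are symmetric, and the equality is trivial for on-time bookings.

\emph{Step 3: joining the runs.} The difference quotients of $h_r$ lie in $[-\gamma,\beta]$ within the closure of any run. They also do so between any two points outside the runs, where $h_r=rw$. Any interval splits into at most three intervals of these two kinds. So $h_r$ is admissible, which proves~(a) and the inequality in~(b).

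\emph{Step 4: capacity.} Fix $t\in[a,b]$ in an early run, and let $y_r$ be the largest minimizer of $g_r$ on $[t,b]$. For $x\in[a,b]$,
\[
T_r(x)\le t\iff R_r(x)\le R_r(t)\iff x\le y_r .
\]
The middle condition is closed in $(r,x)$, so $T$ is measurable. The map $r\mapsto R_r(t)$ is a minimum of affine functions with bounded slopes. It is therefore concave and Lipschitz, and $-F(y_r)$ is a supergradient at $r$. The mass booked in $[a,t]$ is thus
\[
\int_0^1F(y_r)\,dr=R_0(t)-R_1(t)=t-a,
\]
because $R_1\equiv0$ by~\eqref{eq:F}. Each run is filled at density $1=\rho$. Together with Step~1, this proves~(c).\qed

\subsection{Proof of Proposition~\ref{prop:truth}}\label{app:truth}

Here $w$ and $h_r$ are those computed from the registrations. The best slow-lane trip costs $W(x)$ whatever she registers. With rank $r$ and registration $\hat x$, she pays
\[
\min\bigl\{W(x),\;c(x,T_r(\hat x))+h_r(T_r(\hat x))\bigr\}.
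\]
By Theorem~\ref{thm:booking}(b), this is smallest for $\hat x=x$.

Let $\hat x\ne x$ and $W(x)>0$. Since $c(\hat x,T_r(\hat x))\le rw(\hat x)$, we have $T_r(\hat x)\to\hat x$ as $r\to0$. The displayed cost therefore tends to $\min\{W(x),c(x,\hat x)\}>0$, while the truthful cost tends to $0$. Small ranks occur with positive probability under any spending rule, because a commuter who receives $K+1$ credits of grade $1$ in a row must spend one of them.\qed

\subsection{Proofs of Proposition~\ref{prop:exist} and Theorem~\ref{thm:main}}\label{app:main}

\emph{Conservation.} Under an invariant distribution, the expected number of credits of grade $j$ held overnight is finite and constant. Hence, for every $(x,\tau)$, grade $j$ is spent with probability $p_j$. Those who spend grade $0$ form the demand $m_0=(1-\theta)\mu$. Among the others, $(x,r)$ is distributed as $\theta\,\mu(dx)\,dr$. By Theorem~\ref{thm:booking}(c), the offers have density $\theta\rho\le\theta$.

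\emph{Existence.} If $\theta<1$, take $W=w$. Accepting every offer is optimal, since $h_r\le w$. The choice of grades is then a finite discounted Markov decision process whose costs are continuous in $x$. For each $(x,\tau)$, take the first optimal deterministic policy in a fixed list, together with a fixed invariant distribution of that policy. This choice is measurable. Let those who spend grade $0$ draw their slot from the conditional law of $\Lambda$ given $x$, chosen to be carried by minimizers of $c(x,\cdot)+w$. The slow-lane trips are then $(1-\theta)\Lambda$, a queue equilibrium with profile $w$. This proves Proposition~\ref{prop:exist}.

\emph{The slow lane in any SNE.} Let $\theta<1$, and let $m\ge m_0$ be the slow-lane demand. With capacity $1-\theta$, the profile $W$ maximizes $D_m$. The functional $D_{m_0}$ is a positive multiple of the one for \NOM, so its unique maximizer is $w$. Maxima and minima of admissible functions are admissible, and
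\[
D_{m_0}(w)-D_{m_0}(w\wedge W)=D_{m_0}(w\vee W)-D_{m_0}(W)\le D_m(w\vee W)-D_m(W)\le0 .
\]
By uniqueness $w\wedge W=w$, that is, $W\ge w$.

Declining an offer has no effect on future states. If $W(x)>0$ and $r<1$, then $h_r(x)\le rW(x)<W(x)$, so the offer is accepted. Thus $m-m_0$ is carried by $\{W=0\}$, and
\[
D_{m_0}(W)=D_m(W)\ge D_m(w)\ge D_{m_0}(w).
\]
Hence $W=w$. This proves~(a), and~(b) follows from $h_r\le w$.

\emph{The long-term cost.} Let $V$ be the optimal discounted cost of a commuter $(x,\tau)$ as a function of her state, and let $d$ be her invariant distribution. Starting from $d$, her expected cost is the same on each day, so
\begin{equation}\label{eq:stat}
\bar u_\tau\,\cn(x,\tau)=(1-\delta_\tau)\,\E_d[V].
\end{equation}
She could always spend the credit she has just received. Its grade is independent of her VOT, and the expected trip cost would be at most
\[
(1-\theta)w(x)+\theta\int_0^1rw(x)\,dr=(1-\theta/2)\,w(x).
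\]
Therefore $V\le(1-\theta/2)\,w(x)\sum_{i\ge0}\delta_\tau^i\,\E[u_i\mid u_0]$ in every state. Under $d$ the VOT has its stationary law, so~\eqref{eq:stat} gives~(c).\qed

\subsection{Proof of Theorem~\ref{thm:urgency}}\label{app:urgency}

We drop the index $\tau$. By~\eqref{eq:stat}, it is enough to exhibit a policy that achieves the bound in discounted terms from every state.

On day $i$, draw $z_i$ uniformly from $\{z:u^\downarrow(z)=u_i\}$. The \emph{wanted} grade is $\lceil nz_i/\theta\rceil$ if $z_i\le\theta$, and $0$ otherwise. Spend the wanted grade if it is available. If it is not, call the day a \emph{miss} and spend a most numerous grade. By Theorems~\ref{thm:booking} and~\ref{thm:main}(a), the cost on day $i$, averaged over the rank, is at most
\begin{equation}\label{eq:daily}
w(x)\Bigl[u_i\Bigl(\min\{z_i/\theta,1\}+\frac1{2n}\Bigr)+u_{\max}\mathbf 1\{\text{miss on day }i\}\Bigr].
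\end{equation}
When the VOT is stationary, $z_i$ is uniform. Grade $j$ is then wanted with probability $p_j$, and the first term in the bracket has mean $\bar u\,(G+1/(2n))$.

We use a standard fact. Let $S(i)$ be the partial sums of a bounded function of a finite irreducible chain and of independent daily noise, with stationary mean zero. Solving the Poisson equation writes $S$ as a martingale with bounded increments plus a bounded remainder. With Doob's inequality this gives, from any initial state,
\begin{equation}\label{eq:poisson}
|\E S(i)|\le C_1,\qquad \E\max_{i\le M}|S(i)|\le C_1\sqrt M .
\end{equation}
By summation by parts, the discounted average of the first term in~\eqref{eq:daily} is at most $\bar u\,(G+1/(2n))+C_1(1-\delta)$.

To count misses, cut time into blocks of length
\[
M=\min\Bigl\{\Bigl\lceil\frac{K+1}{n+1}\Bigr\rceil,\Bigl\lceil\frac1{1-\delta}\Bigr\rceil\Bigr\}.
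\]
A grade spent on a miss has at least $M$ copies at that moment, so it is available on every later day of the block. Consequently, if grade $j$ is wanted and unavailable on day $i$, then within the block it has so far been spent only when wanted. Its stock is zero. So the number of misses of $j$ in the block up to day $i$ is at most the number of days on which $j$ was wanted minus the number on which it was received. By~\eqref{eq:poisson}, a block contains at most $(n+1)C_1\sqrt M$ misses in expectation.

Since $(M-1)(1-\delta)\le1$, we have $\sum_{i<M}\delta^i\ge\sum_{i<M}(1-i(1-\delta))\ge M/2$. The discounted frequency of misses is therefore at most
\[
\frac{1-\delta}{1-\delta^M}\,(n+1)C_1\sqrt M\le\frac{2(n+1)C_1}{\sqrt M}.
\]
Finally, $1/M\le(n+1)/(K+1)+1-\delta$.\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Let $N$ be the total mass, so that $w(x)=\kappa N$. If a slow-lane trip had cost $y<w(x)$, all trips would cost at most $y$. They would then fit in a window of length $y/\kappa<N$, which is impossible. So for $s<1$, all trips of cost at most $s\,w(x)$ use the fast lane, and their mass is at most $\theta sN$. The $z$-quantile of the trip cost is thus at least $\min\{z/\theta,1\}\,w(x)$. By the rearrangement inequality, the mean of $u$ times the trip cost is at least $\bar u_\tau G_\tau w(x)$.\qed

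\subsection{Proof of Theorem~\ref{thm:carma}}\label{app:carma}

Here $\kappa=4/5$. Let $\varepsilon<1/8$. Under \NOM, the third group uses $[x_3-0.8\varepsilon,\,x_3+0.2\varepsilon]$, which lies after $142.5$, and pays $0.8\varepsilon$. The main task is to bound the slow-lane cost $W(x_3)$ away from zero.

\emph{Step 1: prices and savings.} In any SNE, $\bar p>0$. Otherwise $b^*=0$ almost everywhere, and a commuter with positive karma could win slots arbitrarily close to her desired time forever, using summable bids. Her optimal cost would be zero. A positive mass would then arrive at the three instants $x_i$, which is impossible.

Put $P=b^*/\bar p$. The revenue is at least $\frac15\int b^*$, so $\int P\le750+5\varepsilon$. For $i=1,2$, let
\[
v_i(t)=W(x_i)-c(x_i,t)
\]
be the saving from fast-lane slot $t$, and let $y_i(t)$ be the share of that slot used by group $i$. More karma never hurts, so $y_i=0$ almost everywhere on $\{v_i<0\}$. As $v_i\le W$, the set $\{v_i\ge0\}$ has length at most $(150+\varepsilon)/0.8<190$. With $U_i=\int y_iv_i$, the average daily saving in group $i$ is $\frac15U_i/75=U_i/375$.

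\emph{Step 2: a deviation.} We claim that for every measurable $\zeta:\R\to[0,1]$ with $0<\int\zeta<\infty$,
\begin{equation}\label{eq:dev}
\frac{U_i}{375}+7(1-\delta)W(x_i)\ \ge\ \frac{\int\zeta v_i^+}{\max\{\int\zeta,\int\zeta P\}} .
\end{equation}
By Carath\'eodory's theorem, there are three slots $t_l$ and frequencies $\phi_l\ge0$ such that $\sum\phi_l\le1$, $\sum\phi_lP(t_l)\le1$, and $s=\sum\phi_lv_i^+(t_l)$ equals the right side. Discard any slot with $v_i\le0$ or $\phi_l=0$. After an arbitrarily small reduction of the $\phi_l$, the budget inequality also holds for bids strictly above the thresholds.

Number the days from $0$. Let the $k$-th purchase of $t_l$ fall due on day $\lceil k/\phi_l\rceil$, and make one due purchase per day whenever there is one. The purchases due by day $D$ cost at most $D\bar p$, which has been received by then. In any $D'$ consecutive days at most $D'+3$ purchases fall due, so at most three are ever left pending. Rounding loses at most three more. The total saving through day $D$ is therefore at least
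\[
Ds-6W(x_i)\ge(D+1)s-7W(x_i).
\]
Summation by parts gives a discounted average saving of at least $s-7(1-\delta)W(x_i)$, from any balance. Averaging over the invariant distribution, as in~\eqref{eq:stat}, proves~\eqref{eq:dev}.

\emph{Step 3: a limit market.} Suppose there is a sequence of SNE with $\varepsilon\to0$, $\delta\to1$ and $W(x_3)\to0$. The profiles are admissible and are supported in a common compact interval. Along a subsequence, $W$ converges uniformly, the $y_i$ converge weakly$^*$ in $L^\infty$, and the slow-lane masses of groups $1$ and $2$ converge to limits $0.8\ell_1$ and $0.8\ell_2$. In this step and the next, $W$, $v_i$, $y_i$ and $U_i$ denote the limits.

The limit $W$ maximizes the functional of Lemma~\ref{lem:queue} for the limiting demand, which has two atoms. So it is the equilibrium profile of that demand. Conservation of mass gives
\begin{equation}\label{eq:mass}
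0.8\,\ell_i+0.2\int y_i=75 .
\end{equation}
As $\int y_i\le190$, we get $\ell_i>0$ and hence $W(x_i)>0$. Taking $\zeta=\mathbf 1\{v_i>0\}$ in~\eqref{eq:dev} shows that $U_i>0$.

Let $z_1,z_2\ge0$ satisfy $z_1+z_2\le1$, with $z_i=0$ on $\{v_i<0\}$. Put $\zeta_i=(2y_i+z_i)/3$. By~\eqref{eq:dev}, along the sequence,
\[
\liminf\max\Bigl\{\int\zeta_i,\int\zeta_iP\Bigr\}\ge\frac{375}{U_i}\int\zeta_iv_i\ge250 .
\]
Since $\int\zeta_i\le190$, the maximum is eventually $\int\zeta_iP$. Adding the two inequalities and using $\int P\le750+5\varepsilon$ gives $\sum_i\int\zeta_iv_i/U_i\le2$. Equivalently,
\[
\int\Bigl(z_1\frac{v_1}{U_1}+z_2\frac{v_2}{U_2}\Bigr)\le2 .
\]
Equality holds for $z=y$. Hence almost every fast-lane slot with $\max\{v_1,v_2\}>0$ is fully used, and only by groups that maximize $v_i/U_i$.

\emph{Step 4: the rush hour must move.} We have $W=\max\{v_1,v_2,0\}$, and $\{W>0\}$ has length $\ell_1+\ell_2$. By Step~3 this length also equals $\int(y_1+y_2)$, and by~\eqref{eq:mass} it is $150$. Write
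\[
\ell_1=75-\Delta,\qquad\int y_1=75+4\Delta,\qquad|\Delta|\le18.75 .
\]
If $\Delta>15$, the equilibrium profile is $\min\{t,4(150-t)\}^+$, contrary to $W(x_3)=0$. If $\Delta\le15$, the equilibrium places group~1 on $[-7.5+\Delta/2,\,67.5-\Delta/2]$ and group~2 on $[67.5-\Delta/2,\,142.5+\Delta/2]$, with
\[
W(60)=67.5-\Delta/2,\qquad W(120)=90+2\Delta .
\]
Indeed, $v_1$ and $v_2$ then vanish at the respective outer ends, and both equal $37.5+1.5\Delta>0$ at the common end. So $W(x_3)=0$ forces $\Delta\le0.2$.

For $t\le60$, we have $v_1-v_2=37.5-2.5\Delta>0$. On $[60,120]$, $v_1$ decreases and $v_2$ increases, and $v_1(120)<0$. So $v_2/v_1$ is strictly increasing where both are positive. By Step~3, group~1 holds the fast lane from the start of the queue up to a time $t^\circ$, and group~2 holds it afterwards. At $t^\circ$ both savings are positive, and
\begin{equation}\label{eq:cross}
v_1(t^\circ)/v_2(t^\circ)=U_1/U_2 .
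\end{equation}
From $\int y_1=75+4\Delta$ we get $t^\circ=67.5+4.5\Delta$, and therefore
\[
v_1(t^\circ)=\min\{75+4\Delta,\ 37.5-18.5\Delta\},\qquad v_2(t^\circ)=37.5+6.5\Delta .
\]
Positivity gives $\Delta>-6$. For $-6<\Delta\le0.2$, the left side of~\eqref{eq:cross} is at least $33.8/38.8>0.87$. On the other hand, $\int v_i^+=\frac58W(x_i)^2$, so
\begin{align*}
U_1&\le\tfrac58(70.5)^2<3107,\\
U_2&=\tfrac58(90+2\Delta)^2-\tfrac12(37.5+6.5\Delta)^2=4359.375-18.75\Delta-18.625\Delta^2>3800 .
\end{align*}
The right side of~\eqref{eq:cross} is thus below $0.82$, a contradiction.

\emph{Step 5: the third group.} We conclude that there are $\eta>0$, $\varepsilon_0>0$ and $\delta_0<1$ such that $W(x_3)\ge\eta$ in every SNE with $\varepsilon<\varepsilon_0$ and $\delta>\delta_0$. We may assume $\varepsilon_0\le\min\{\eta/4,1/8\}$. Suppose a fraction $\phi$ of the third group uses the fast lane. It needs at least $5\phi\varepsilon$ minutes there, so its mean trip cost is at least $\kappa\cdot5\phi\varepsilon/2=2\phi\varepsilon$. The others pay at least $4\varepsilon$. The group's average cost is at least
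\[
2\phi^2\varepsilon+4(1-\phi)\varepsilon=2\varepsilon\,[1+(1-\phi)^2]\ge\tfrac52\cdot0.8\varepsilon .
\]
This proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:penalty}}\label{app:penalty}

\emph{The allocation.} Set $\lambda(0)=0$, so that $\lambda$ is lower semicontinuous on $[0,1]$, and let $\check\lambda$ be its greatest convex minorant. Then $\check\lambda$ is continuous and strictly increasing, and $q\le\check\lambda(q)\le Hq$. The set $\{\check\lambda<\lambda\}$ is a union of disjoint open intervals $(a,b)$, on each of which $\check\lambda$ is affine. Shuffle the \NOM\ slots uniformly among the commuters of each such interval, so that $z(q)=1-(a+b)/2$ there. The others keep their slots, with $z(q)=1-q$. Capacity is respected.

The concave function $\check f(l)=\int_0^1\min\{l,\check\lambda(q)\}\,dq$ has slope $1-q$ at $\check\lambda(q)$. Replace it by its chord on each interval $[\check\lambda(a),\check\lambda(b)]$. The result $\tilde f$ is concave, with $\tilde f\le\check f$ and $\tilde f(0)=0$. The chord has slope $1-(a+b)/2$, and $\lambda(q)\in[\check\lambda(a),\check\lambda(b)]$ for $q\in(a,b)$. So $z(q)$ is a supergradient of $\tilde f$ at $\lambda(q)$ for every $q$. Assign the wait
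\[
\psi(q)=\tilde f(\lambda(q))-\lambda(q)z(q).
\]
Concavity shows that $\psi(q)\ge\tilde f(0)=0$ and that the allocation is envy-free. Commuter $q$ pays $\tilde f(\lambda(q))$. For $l\ge1$,
\[
\check f(l)\le\frac H2,\qquad f(l)-\check f(l)\ge\int_0^{1/H}(1-Hq)\,dq=\frac1{2H}.
\]
Hence $\tilde f(l)/f(l)\le H^2/(1+H^2)$.

\emph{The lower bound.} Let $\lambda(q)=\max\{1,Hq\}$, so that $f(H)=(1+H^2)/(2H)$. For an envy-free allocation, the function $e(l)=\inf_{q'}\,[\,l\,z(q')+\psi(q')\,]$ is concave on $[0,\infty)$. Commuter $q$ pays $e(\lambda(q))$, and $z(q)$ is a supergradient of $e$ at $\lambda(q)$. Since waits are nonnegative, $e(1)\ge z(q)$ for $q\le1/H$. Therefore
\[
e(H)=e(1)+H\int_{1/H}^1z(q)\,dq\ \ge\ H\int_0^1z(q)\,dq\ \ge\ \frac H2 .
\]
The last step holds because at most a fraction $y$ of all trips can have $c\le y$. So $e(H)/f(H)\ge H^2/(1+H^2)$. By continuity of $e$ and $f$ at $H$, any smaller factor fails for all $q$ near $1$.\qed

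\end{document}
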